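# Logic + control + feedback: On proving non-floundering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sufficient condition for non-floundering of definite logic programs whose calls may be delayed while certain arguments are variables or are non-ground. It extends Drabent's non-floundering theorem from test-and-generate programs to programs with feedback. The condition combines evaluation in a finite algebra with a version of Wadge's cycle sum test. For a given algebra, one can decide whether the remaining parameters can be chosen so that the condition holds. This problem is EXPTIME-complete.

The condition covers strictly more programs than evaluation in finite algebras alone. For groundness delays, over an alphabet with lists, it also covers every sound criterion that depends only on the set of variable-occurrence patterns of the rules and the query. No decidable sound criterion has the corresponding property once the depths of variable occurrences are recorded too.

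## 1 Introduction

This paper has two aims: 1. to extend a known condition for non-floundering to programs with feedback, and 2. to show that the extended condition can be checked mechanically, and to find out how far it reaches.

A logic program with delays flounders when it reaches a non-empty query in which no atom is selected. In his verification of the SAT solver of Howe and King (2012), Drabent (2018, Section 4.2) proved the following theorem. Let a program consist of two parts with disjoint predicate symbols, the tests and the generators. Suppose that each variable of a test rule occurs in its head, each variable of a generator rule occurs in its body, and each variable of the query occurs in a generator atom. If a floundered query can contain only non-ground test atoms, then no derivation flounders.

This argument needs data to flow in one direction. It says nothing about a call that waits for data computed from its own output. In such a computation, the variables of the query may never become ground. We therefore measure how deep inside a term its first variable lies, and require this depth to grow around every cycle of data dependencies.

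All the results concern definite programs, with delays expressed by "is a variable" and "is non-ground".

- Our *cycle condition* implies non-floundering (Theorem 7). Drabent's theorem is a case in which there are no cycles (Corollary 8).
- Given a finite algebra, it is EXPTIME-complete to decide whether some choice of the other parameters satisfies the condition. A more restrictive, rule-by-rule version is decidable in polynomial time once the direction of data flow is given (Theorems 9 and 10).
- The condition covers strictly more programs than evaluation in finite algebras (Theorem 12). For groundness delays, over an alphabet with lists, it covers every sound criterion based only on the set of variable-occurrence patterns (Theorem 13).
- When the data flow is fully specified, positivity of all cycles is necessary and sufficient for non-floundering of a whole family of programs, the *flow variants* of the given one (Theorem 14). No decidable sound criterion accepts all the programs whose non-floundering follows from the depths of their variable occurrences (Theorem 15).

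**Related work.** Naish (2014) characterizes floundering exactly, by a transformation into programs without delays in which variables are encoded by extra function symbols. The property remains undecidable, and he proposes applying groundness and type analyses to the transformed program. Our Lemma 3 is essentially his characterization. Our use of finite algebras is his encoding combined with finite pre-interpretations, which can express groundness and regular types (Gallagher and Henriksen 2004). This combination is the closest earlier approach, and Theorem 12 separates ours from it.

Conditions based on modes and types were given by Apt and Luitjes (1995), Smaus et al. (1998), and Etalle and Gabbrielli (1999). Genaim and King (2008) infer non-floundering queries from groundness dependencies. Marchiori and Teusink (1996) use assertions, and Codish et al. (1994) analyse abstract computation states. We make no formal comparison with methods that use arbitrary types or assertions, or abstractions of whole states.

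Summing gains around cycles is the idea of Wadge (1981), introduced for dataflow networks. For streams defined by orthogonal rewrite systems, Endrullis et al. (2008) give productivity tests which account for changes of rate more precisely than we do. We do not claim to subsume those tests. Our programs, on the other hand, may be nondeterministic, may create feedback loops recursively, and may unify in any direction. Dependency graphs over derivation trees come from attribute grammars (Knuth 1968; Deransart and Małuszyński 1993). Their rule-by-rule approximation follows Kennedy and Warren (1976). Finding coefficients by linear programming is familiar from termination analysis (Sohn and Van Gelder 1991).

**Preliminaries.** Our notation follows Apt (1997). A program is a finite set of definite clauses, called *rules*. The initial query is treated as a rule without a head. Unification includes the occur-check. Selection rules may be partial. A non-empty query in which nothing is selected is *floundered*, and a derivation that reaches one *flounders*.

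Graphs may have loops and parallel arcs. Walks are non-empty, and a *cycle* is a closed walk. Arcs carry *gains* from $\mathbb Z\cup\{-\infty\}$. The gain of a walk, or of a set of arcs, is the sum of the gains of its arcs.

**Outline of the paper.** Section 2 presents the condition and proves it sound. Section 3 applies it to two programs. Section 4 shows how to decide it, and Section 5 examines its strength. Section 6 discusses what remains outside its scope.

## 2 Non-floundering of programs

### 2.1 The notions

**Delays.** We need to know only which atoms can be left in a floundered query.

**Definition 1.** A **wait** is an expression $p(m_1,\dots,m_n)$, where each $m_k$ is one of $\mathsf{var}$, $\mathsf{ng}$, $?$, and some $m_k$ is not $?$. An atom $p(t_1,\dots,t_n)$ **matches** it if $t_k$ is a variable whenever $m_k=\mathsf{var}$, and $t_k$ is non-ground whenever $m_k=\mathsf{ng}$.

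Let $W$ be a finite set of waits. A selection rule **respects** $W$ if each atom of each floundered query matches a wait from $W$. It is **eager** for $W$ if it selects an atom matching no wait whenever there is one, and selects nothing otherwise.

A pair $(P,Q)$ of a program and a query is **safe** for $W$ if no derivation of $P$ for $Q$ flounders under any selection rule that respects $W$.

For example, the declaration `:- block p(-,?,-)` corresponds to the wait $p(\mathsf{var},?,\mathsf{var})$. An eager rule respects $W$. If an instance of an atom matches a wait, then so does the atom.

**Definition 2.** An **instance tree** for $(P,Q)$ is a finite ordered tree whose root is an instance of $Q$. Every other node is an instance of a rule of $P$, or is a leaf holding a **pending** atom. The root and each rule instance have one child for each body atom $B$. This child is either the pending atom $B$ or a rule instance with head $B$.

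The tree is **stuck** if it has a pending atom and each pending atom matches a wait from $W$.

**Lemma 3** (cf. Naish 2014). *The pair $(P,Q)$ is safe for $W$ iff it has no stuck tree. If it has one, then under every eager selection rule some derivation flounders.*

*Proof.* Every query in a derivation is the sequence of pending atoms of some instance tree. This is clear for $Q$. For a resolution step, replace the selected pending atom by the rule variant used, attach its body atoms as pending leaves, and apply the mgu to the whole tree. If the query is floundered under a rule respecting $W$, the tree is stuck.

Conversely, take a stuck tree and an eager rule. A *frontier* is a sequence of atoms obtained from the root by repeatedly replacing a non-pending atom by the body of its node. We build a derivation in which each query has a frontier as an instance. This holds for $Q$.

Suppose that an atom is selected in the current query. It matches no wait, so its instance in the frontier is not pending. That instance is thus the head of an instance of some rule $r$. By the lifting lemma, the selected atom can be resolved with a variant of $r$, and the resolvent has the next frontier as an instance.

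The tree is finite, so eventually nothing is selected. The last query is non-empty, as every frontier contains each pending atom or one of its ancestors. ∎

**Skeletons.** Let $\mathfrak A$ be a finite algebra for the function symbols, with a distinguished element $\bot$. A valuation $\nu$ maps variables into $\mathfrak A$. It extends to terms, and argumentwise to atoms. Let $h$ be the valuation sending all variables to $\bot$. An element is **open** if it equals $h(t)$ for some non-ground term $t$. The one-element algebra is called **trivial**, and its element is open.

**Definition 4.** A **skeleton** for $P,Q,W$ over $\mathfrak A$ is a finite ordered tree with two kinds of nodes.

- A **rule node** is labelled by a rule $r$ and a valuation $\nu$ of its variables. The root is a rule node with $r=Q$. At other rule nodes $r\in P$, and the *value* of the node is $\nu(H)$, where $H$ is the head of $r$. A rule node has one child for each body atom $B$, and this child has value $\nu(B)$.
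- A **wait node** is a leaf labelled by a wait $p(m_1,\dots,m_n)\in W$ and a *value* $p(a_1,\dots,a_n)$. Here $a_k=\bot$ if $m_k=\mathsf{var}$, and $a_k$ is open if $m_k=\mathsf{ng}$.

A skeleton is **suspended** if it has a wait node.

**Annotations.** The following data describe the intended flow of information. They do not restrict the execution in any way.

**Definition 5.** An **annotation** consists of four items.

1. **Modes.** Each argument position of each predicate is an *input* or an *output*. In a rule, the inputs of the head and the outputs of the body atoms are **supplying** positions. Its other positions are **demanding**. A wait is regarded here as a head without a body.
2. **Sources.** For each variable of each rule, and of $Q$, at most one occurrence in a supplying position is chosen as its *source*.
3. **Watched positions.** In each wait, one position not marked $?$ is *watched*.
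4. **Weights.** Each argument position $i$ of each function symbol $f$ has a weight $w(f,i)\in\mathbb N$.

The annotation is **full** if each variable occurring in a demanding position has a source, and each watched position is an input.

The **depth** of a variable occurrence in a term is the sum of the weights on the path leading to it. Let $\delta(t)$ be the least depth of a variable occurrence in $t$, with $\delta(t)=\infty$ for ground $t$. Thus $\delta(t)\ge0$, $\delta(X)=0$ for a variable $X$, and

$$\delta(t\sigma)=\min\{\,d+\delta(X\sigma)\mid X\text{ occurs in }t\text{ at depth }d\,\}.\tag{1}$$

**Definition 6.** The **flow graph** of a skeleton has a vertex $(x,k)$ for each non-root node $x$ and each argument position $k$ of its predicate. This vertex stands both for position $k$ of the head or wait at $x$, and for position $k$ of the corresponding body atom at the parent of $x$. Each arc is *owned* by a node, as follows.

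- A rule node $(r,\nu)$ owns one arc for each occurrence of a variable $X$ in a demanding position of $r$, provided that $\nu(X)$ is open. Let the occurrence be in position $u$ at depth $d$. If the source of $X$ is in position $v$ at depth $e$, the arc is $u\to v$ with gain $d-e$. If $X$ has no source, the arc is $u\to u$ with gain $0$.
- A wait node owns an arc from each of its outputs to its watched position. The gain is $0$ if the watched position is marked $\mathsf{var}$, and $-\infty$ if it is marked $\mathsf{ng}$.

An annotation satisfies the **cycle condition** over $\mathfrak A$ if every cycle in the flow graph of every suspended skeleton over $\mathfrak A$ has positive gain.

Each vertex is demanding for one of the two nodes that share it, and supplying for the other. Under a full annotation, each arc leads from a demanding position of its owner to a supplying one. Over the trivial algebra, the arcs of a node depend only on its rule or wait, so we may speak of the arcs of a rule or of a wait.

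### 2.2 Reasoning about non-floundering

**Theorem 7 (non-floundering).** *Let $P$ be a program, $Q$ a query, and $W$ a finite set of waits. If some annotation satisfies the cycle condition over some finite algebra, then $(P,Q)$ is safe for $W$.*

Before the proof, we derive a strengthening of Drabent's theorem. In it, tests and generators may call each other, and test rules may have local variables.

**Corollary 8.** *Divide the predicate symbols into tests and generators. Assume the following of $Q$ and of each rule of $P$: each variable that occurs in a test atom of the body, or in a generator head, also occurs in a generator atom of the body, or in a test head. Assume that under the selection rule each floundered query consists of non-ground test atoms. Then no derivation of $P$ for $Q$ flounders.*

*Proof.* Let $W$ contain all the waits $p(?,\dots,?,\mathsf{ng},?,\dots,?)$ where $p$ is a test. The selection rule respects $W$. Make all positions of tests inputs, and all positions of generators outputs. The assumption allows us to choose sources so that the annotation is full. Take zero weights and the trivial algebra.

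Wait nodes own no arcs, as tests have no outputs. An arc leaving a generator vertex enters a generator vertex of a child. An arc leaving a test vertex enters either a generator vertex or a test vertex of the parent. So there are no cycles, and Theorem 7 applies. ∎

*Proof (of Theorem 7).* Suppose that $(P,Q)$ is not safe. By Lemma 3 there is a stuck tree. Label each of its nodes $r\sigma$, including the root, by $(r,\nu)$, where $\nu(X)=h(X\sigma)$. Label each pending atom $A$ by a wait that it matches, and by the value $h(A)$. Since $\nu(t)=h(t\sigma)$, the result is a suspended skeleton.

Each vertex $u$ of its flow graph corresponds to an argument $t_u$ in the stuck tree. We claim:

$$\text{if }\delta(t_u)<\infty,\text{ then some arc }u\to v,\text{ of gain }g,\text{ has }\ \delta(t_v)<\infty\ \text{ and }\ \delta(t_u)\ge g+\delta(t_v).\tag{2}$$

The vertex $u$ is either a demanding position of a rule node or an output of a wait node.

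Consider the first case, and let the node be $r\sigma$. By (1), some variable $X$ occurs in position $u$ of $r$ at a depth $d$ such that $\delta(t_u)=d+\delta(X\sigma)$. So $X\sigma$ is non-ground, and $\nu(X)$ is open. If $X$ has no source, the loop at $u$ satisfies (2). Otherwise let its source be in position $v$ at depth $e$. By (1),

$$\delta(t_v)\le e+\delta(X\sigma)=\delta(t_u)-(d-e),$$

so the arc $u\to v$ satisfies (2).

In the second case, let $v$ be the watched position. Then $t_v$ is non-ground. If $v$ is marked $\mathsf{var}$, then $g=0$ and $\delta(t_v)=0\le\delta(t_u)$. If it is marked $\mathsf{ng}$, then $g=-\infty$. This proves (2).

Now start at the watched position of any wait node, where $\delta$ is finite, and keep following arcs given by (2). The graph is finite, so we obtain a cycle. All values of $\delta$ on it are finite. Adding the inequalities (2) shows that its gain is at most $0$, contrary to the cycle condition. ∎

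### 2.3 Reasoning rule by rule

There are usually infinitely many skeletons. For proofs by hand, it is convenient to summarize each predicate by a few numbers.

Fix a full annotation and the trivial algebra. A **gain specification** assigns a value $c_p(j,i)\in\mathbb Z\cup\{-\infty,\infty\}$ to each output $j$ and input $i$ of each predicate $p$. The value $\infty$ means that $j$ does not depend on $i$.

The **local graph** of a rule has the positions of the rule as its vertices, and contains the arcs of the rule. In addition, for each body atom, with predicate $q$, it has an arc of gain $c_q(j,i)$ from output $j$ to input $i$ of that atom whenever $c_q(j,i)<\infty$.

**Theorem 9 (local condition).** *Assume that a full annotation and a gain specification satisfy the following.*

- (L1) *For each wait for $p$, each of its arcs $j\to i$ has gain at least $c_p(j,i)$.*
- (L2) *In the local graphs of $Q$ and of the rules of $P$, each cycle has positive gain.*
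- (L3) *In the local graph of a rule for $p$, each walk from output $j$ of the head to input $i$ of the head has gain at least $c_p(j,i)$.*

*Then the cycle condition holds over the trivial algebra, and so $(P,Q)$ is safe for $W$.*

*Proof.* For a node $x$ of a skeleton, let $G_x$ consist of the arcs owned by $x$ and its descendants. We show two facts by induction from the leaves. First, all cycles of $G_x$ have positive gain. Second, if $x$ has predicate $p$, then each walk in $G_x$ from output $j$ of $x$ to input $i$ of $x$ has gain at least $c_p(j,i)$.

At a wait node all arcs lead from outputs to an input. So there are no cycles, and (L1) gives the second fact.

Let $x$ be a rule node. The graphs $G_y$ of its children share no vertices. An arc of $x$ can enter $G_y$ only at an output of $y$, and can leave it only at an input of $y$. A cycle within one $G_y$ has positive gain by induction.

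Take any other cycle of $G_x$, or a walk from an output of $x$ to an input of $x$. Each of its maximal parts within some $G_y$ runs from an output of $y$ to an input of $y$. By induction, the local graph has an arc between these positions with the same or smaller gain. Replace all such parts by these arcs, and apply (L2) or (L3). ∎

## 3 Two programs with control

**The SAT solver.** Drabent's final logic program consists of test rules and generator rules, as described in the Introduction, together with

$$sat(C,V)\gets sat\_cnf(C),\ \mathit{tflist}(V).$$

Here $sat\_cnf$ is a test and $\mathit{tflist}$ is a generator. The only wait is $sat\_cl5(\mathsf{var},?,\mathsf{var},?,?)$, where $sat\_cl5$ is a test. Consider a query $sat(u,l)$ in which each variable of $u$ occurs in $l$.

Annotate the tests and generators as in Corollary 8. Make the first position of $sat$ an input and the second an output, and put $c_{sat}(2,1)=\infty$. Sources can be chosen so that the annotation is full. The specification adds no arcs to the local graphs, so every walk in them is a single arc, and is not a loop. The wait has no arcs, and no arc joins two positions of a head. Thus (L1)–(L3) hold. Theorem 9 applies to the whole program, whereas the original proof had to set the rule for $sat$ aside.

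**Power series.** The next program multiplies power series given as streams of coefficients (cf. McIlroy 1999; Endrullis et al. 2008).

```
mul([A|As],[B|Bs],[C|Cs]) :- times(A,B,C), scale(A,Bs,U),
                             mul(As,[B|Bs],V), add(U,V,Cs).
scale(A,[B|Bs],[C|Cs])    :- times(A,B,C), scale(A,Bs,Cs).
add([A|As],[B|Bs],[C|Cs]) :- plus(A,B,C), add(As,Bs,Cs).
times(0,Y,0).
times(s(X),Y,Z)           :- times(X,Y,U), plus(Y,U,Z).
plus(0,Y,Y).
plus(s(X),Y,s(Z))         :- plus(X,Y,Z).
```

Each of the five predicates $p$ has the waits $p(\mathsf{var},?,?)$ and $p(?,\mathsf{var},?)$. The query

```
mul([s(0)|Cs], [s(0)|Cs], Cs)
```

expresses the equation $C=1+xC^2$, which defines the Catalan numbers. It feeds the output of a growing network of calls back into its inputs. The variable `Cs` never becomes ground.

Make the third position of each predicate an output, and the others inputs. Every variable has exactly one supplying occurrence, which we take as its source. Give weight $1$ to the tail of a list and weight $0$ to everything else. Put $c_p(3,1)=c_p(3,2)=0$ for all $p$. Then (L1) holds.

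The local graphs of the rules have no cycles, because the inputs of each body atom have their sources to its left. In the query, the arcs from the inputs to the output have gain $1$, and the arcs back have gain $0$. So (L2) holds.

For (L3), all gains in the last four rules are $0$. In the first three rules, the only negative arcs have gain $-1$. They end in inputs of the head, so a walk uses at most one of them. A walk from the output of the head begins with the arc for `C` or the arc for `Cs`. In the first case all its arcs have gain $0$. In the second case its first arc has gain $1$. Hence (L3) holds, and the query does not flounder.

For the query `mul(Cs,Cs,Cs)` the cycles have gain $0$. Under an eager selection rule it flounders at once.

## 4 Towards automatic proofs

The annotation need not be supplied by the programmer. In this section the alphabet is finite, and an algebra is given by listing its elements and its operation tables.

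**Theorem 10 (decidability).**

1. *Given $P,Q,W,\mathfrak A$ of total size $N$, one can decide in time $2^{O(N\log N)}$ whether some annotation satisfies the cycle condition over $\mathfrak A$. The problem is EXPTIME-complete.*
2. *Given $P,Q,W$ and the modes, sources and watched positions of a full annotation, one can decide in polynomial time whether there are weights and a gain specification satisfying* (L1)–(L3).

Both algorithms rest on one lemma. A **cost grammar** is a context-free grammar in which each production has a cost. A cost is either $-\infty$ or a homogeneous linear form, with integer coefficients, in a vector $w$ of unknowns. The cost of a derivation tree is the sum of the costs of its productions. An *$A$-tree* is a complete derivation tree with root $A$, and $S$ is the start symbol.

**Lemma 11.** *Given a cost grammar, one can decide in polynomial time whether there is a vector $w$ of natural numbers for which all $S$-trees have positive cost.*

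*Proof.* Remove the nonterminals and productions that occur in no $S$-tree. If $S$ is removed, any $w$ will do. If a production of cost $-\infty$ remains, no $w$ will.

Otherwise introduce an unknown $x_A$ for each remaining nonterminal $A$, and consider the system

$$w\ge0,\qquad x_S\ge1,\qquad x_A\le \ell(w)+x_{B_1}+\dots+x_{B_m}.$$

It has one inequality of the last kind for each remaining production $A\to B_1\cdots B_m$, where $\ell$ is the cost of that production.

A rational solution can be multiplied by a positive integer to give an integer solution. By induction each $A$-tree then costs at least $x_A$, so all $S$-trees have positive cost.

Conversely, let $w$ be as required. Each remaining $A$ occurs in an $S$-tree, and any $A$-tree can be substituted at that place. So the costs of $A$-trees are integers bounded from below. Their minima $x_A$ solve the system.

Rational solvability of a system of linear inequalities is decidable in polynomial time (see Schrijver 1986). ∎

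*Proof (of Theorem 10).* **Part 1, upper bound.** The values of terms, and then the open elements, are computed from the tables by saturation. There are $2^{O(N\log N)}$ choices of modes, sources and watched positions, and we try each. For a fixed choice, the gain of every arc is $-\infty$ or a homogeneous linear form in the weights.

The *excess* of a set of arcs at a vertex is the number of its arcs leaving the vertex, minus the number entering it. A set is *balanced* if all its excesses are $0$. Every cycle, and every non-empty balanced set, decomposes into simple cycles. The arcs of a simple cycle form a balanced set. So the cycle condition holds iff every non-empty balanced set of arcs, in every suspended skeleton, has positive gain.

We generate such skeletons and sets by a cost grammar. Besides $S$, its nonterminals are tuples $(\tau,e,\alpha,\beta)$ describing a subtree in which some arcs have been chosen:

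- $\tau$ is the value of its top node;
- $e$ is the vector of excesses, at the head or wait of that node, of the chosen arcs which that node owns;
- the bit $\alpha$ tells whether the subtree has a wait node;
- the bit $\beta$ tells whether some node of the subtree owns a chosen arc.

There is a production for each node label, each subset $C$ of the arcs owned by a node with this label, and each choice of bits $\alpha_k,\beta_k$ for its body atoms. The cost is the gain of $C$.

The $k$-th symbol on the right is $(\tau_k,-e_k,\alpha_k,\beta_k)$. Here $\tau_k$ is the value of the $k$-th body atom, and $e_k$ is the vector of excesses of $C$ at that atom.

The left-hand side is $(\tau,e,\alpha,\beta)$, with $\tau$ and $e$ determined by the label and by $C$. We put $\alpha=1$ iff the label is that of a wait node or some $\alpha_k=1$. We put $\beta=1$ iff $C\ne\emptyset$ or some $\beta_k=1$. For labels of the root, we keep only the productions with $\alpha=\beta=1$, and make $S$ their left-hand side.

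A vertex $(x,k)$ meets only arcs owned by $x$ or by its parent. Hence the $S$-trees correspond exactly to suspended skeletons with a non-empty balanced set of arcs, and the cost of a tree is the gain of the set. There are $N^{O(N)}$ labels, each with at most $N$ arcs and at most $N$ body atoms. So the grammar has size $2^{O(N\log N)}$, and Lemma 11 gives the bound.

**Part 1, hardness.** Deciding whether $P\models G$, for a function-free program $P$ and a ground atom $G$, is EXPTIME-complete (Dantsin et al. 2001). Take a new predicate $z$, let $Q$ be $G,z(Z)$, and let $W=\{z(\mathsf{var})\}$. Let $\mathfrak A$ consist of the constants of $P$ and $G$, interpreted as themselves, and an extra element $\bot$.

A skeleton consists of the root, a wait node with value $z(\bot)$, and a ground proof tree of $G$ over the enlarged set of constants. So a skeleton exists iff $P\models G$. If none exists, the cycle condition holds vacuously.

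If one exists, every annotation gives a loop of gain $0$ at the position of $z$. Indeed, if this position is an input, then $Z$ has no source. If it is an output, the wait node owns the loop. So a suitable annotation exists iff $P\not\models G$. Hardness follows, as EXPTIME is closed under complement.

**Part 2.** We use a cost grammar of polynomial size. Besides $S$, it has a nonterminal $[p,j,i]$ for each output $j$ and input $i$ of a predicate $p$. It also has a nonterminal $[r,u,v]$ for any positions $u,v$ of $r\in P\cup\{Q\}$. The productions are as follows, with cost $0$ unless stated otherwise.

- $[r,u,v]\to\varepsilon$, of cost $g$, for each arc $u\to v$ of $r$ with gain $g$.
- $[r,u,v]\to[q,j,i]$, if $u,v$ are output $j$ and input $i$ of one body atom of $r$, with predicate $q$.
- $[r,u,v]\to[r,u,y]\,[r,y,v]$.
- $[p,j,i]\to\varepsilon$, of cost $g$, for each arc $j\to i$ with gain $g$ of a wait for $p$.
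- $[p,j,i]\to[r,u,v]$, if $r$ is a rule for $p$ and $u,v$ are positions $j,i$ of its head.
- $S\to[r,u,u]$.

Fix the weights. By Lemma 11, it suffices to show that a suitable $c$ exists iff all $S$-trees have positive cost.

Assume that $c$ satisfies (L1)–(L3). A simultaneous induction on trees, using (L1) and (L3), gives two bounds. Each $[p,j,i]$-tree costs at least $c_p(j,i)$. Each $[r,u,v]$-tree costs at least the gain of some walk from $u$ to $v$ in the local graph of $r$. By (L2), all $S$-trees have positive cost.

Conversely, assume that all $S$-trees cost at least $1$. Let $c_p(j,i)$ be the infimum of the costs of $[p,j,i]$-trees, or $\infty$ if there are none. Then (L1) holds. The gain of any walk from $u$ to $v$ in the local graph of $r$ is the infimum of the costs of a non-empty set of $[r,u,v]$-trees, obtained by combining trees for its arcs. The last two kinds of productions now give (L3) and (L2). ∎

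## 5 Strength of the condition

### 5.1 Finite algebras alone

If there is no suspended skeleton over $\mathfrak A$, the cycle condition holds vacuously. We then say that *$\mathfrak A$ alone proves safety*. This amounts to evaluating Naish's transformed program over the pre-interpretation $\mathfrak A$, with $\bot$ encoding the variables. The next theorem shows that the cycle condition goes beyond all such proofs, and that the algebra and the cycle sums can both be needed.

**Theorem 12.** *Let $P$ consist of the rule $d(s(X),s^2(Y))\gets d(X,Y)$. Let $Q=d(s^2(Z),s^3(Z))$ and $W=\{d(\mathsf{var},?)\}$. Then:*

1. *some annotation satisfies the cycle condition over a three-element algebra;*
2. *no finite algebra alone proves safety;*
3. *no annotation satisfies the cycle condition over the trivial algebra.*

*Proof.* Every skeleton is a chain consisting of the root, $n\ge0$ further rule nodes, and a wait node.

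1. Take the algebra $\{0,1,2\}$ with $\bot=0$ and $s(a)=\min(a+1,2)$. Take the full annotation with the first position an input, the second an output, and $w(s,1)=1$. The flow graph is a single cycle. The root contributes $-1$ to its gain, each further rule node contributes $2-1$, and the wait node contributes $0$. So the gain is $n-1$. The first argument in the value of the root's child is $\min(n,2)$. It must equal the value of $s^2(Z)$, which is $2$. Hence $n\ge2$, and the gain is positive.

2. In a finite algebra, $s^{m+k}(\bot)=s^m(\bot)$ for some $m\ge0$ and $k\ge1$. Put $n=m+2$ and $j=(k-1)(n-1)$. Give the wait node the value $d(\bot,s^j(\bot))$. For $i=1,\dots,n$, give the $i$-th node above it the value $d(s^i(\bot),s^{2i+j}(\bot))$. Since $2n+j=n+1+k(n-1)$, the last of these values equals $d(s^n(\bot),s^{n+1}(\bot))$. This is the value of $Q$ under $Z\mapsto s^m(\bot)$. So a suspended skeleton exists.

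3. Consider the skeleton with $n=0$. If the first position is an output, the wait node owns a loop of gain $0$. If it is an input and $Z$ has no source, the root owns such a loop. Otherwise the second position is an output and holds the source of $Z$. This gives a cycle of gain $-w(s,1)\le0$. ∎

### 5.2 Conditions on the placement of variables

The hypotheses of Drabent's theorem refer only to which variables occur where. So does well-modedness. For groundness delays, we can compare the cycle condition with all criteria of this kind at once.

The *pattern* of a rule or query is obtained by replacing each argument by its set of variables. Call $(P',Q')$ a **placement variant** of $(P,Q)$ if $Q'$ has the pattern of $Q$, and each rule of $P'$ has the pattern of some rule of $P$. Let $\mathfrak B$ be the algebra $\{\mathsf g,\bot\}$ in which an operation returns $\bot$ iff one of its arguments is $\bot$. Its only open element is $\bot$.

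**Theorem 13.** *Assume that $\mathsf{var}$ does not occur in $W$, and that the alphabet contains the list constructors. Then all placement variants of $(P,Q)$ are safe for $W$ iff there is no suspended skeleton for $P,Q,W$ over $\mathfrak B$.*

Consider a sound criterion for safety that depends only on the set of patterns of the rules and on the pattern of the query. If it accepts $(P,Q)$, then it accepts $(P\cup P',Q')$ for each placement variant $(P',Q')$. Hence all these variants are safe. Under the assumptions of the theorem, $(P,Q)$ then satisfies the cycle condition over $\mathfrak B$.

*Proof.* The value of a term in $\mathfrak B$ depends only on its set of variables and their values. So a suspended skeleton of a variant yields one of $(P,Q)$. Theorem 7 now gives the "if" direction.

Conversely, take a suspended skeleton over $\mathfrak B$. Let $n\ge1$ bound the number of variables in $Q$ and in each rule. Let $t_{\mathsf g}$ be the list of $2n$ copies of $[\,]$. Let $t_\bot$ be the list of $n$ copies of $[\,]$ followed by $n$ copies of a variable $Z$.

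At each rule node $(r,\nu)$, replace each argument $t$ of $r$ by a list $t'$ of length $2n$. Its first half lists the variables of $t$ with value $\mathsf g$, padded with $[\,]$. Its second half lists the variables of $t$ with value $\bot$, padded by repeating one of them. If there are no such variables, the second half consists of copies of $[\,]$. Since $t'$ has the same variables as $t$, the resulting rules and query form a placement variant.

At each rule node, substitute $[\,]$ for the variables with value $\mathsf g$, and $Z$ for the others. This turns $t'$ into $t_{\nu(t)}$. Replace each wait node with value $p(a_1,\dots,a_k)$ by the pending atom $p(t_{a_1},\dots,t_{a_k})$, which matches its wait. We obtain a stuck tree, so the variant is not safe by Lemma 3. ∎

### 5.3 Conditions on the flow of data

We now show that positivity of cycles cannot be relaxed if a criterion sees only the arcs and their gains, and does not distinguish a wait from a fact with the same arcs.

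Fix a full annotation and the trivial algebra. Extend the alphabet by a constant $a$, a unary function symbol $f$ of weight $1$, and a predicate $obs$ with one input position. Let $W^+=W\cup\{obs(\mathsf{var})\}$.

Let $r'$ be a rule or query in which a source is chosen for each variable occurring in a demanding position. We say that $r'$ **follows** a rule, query or wait $r$ if two requirements are met.

- Apart from $obs$-atoms added to its body, $r'$ has the same predicate symbols as $r$, in the same places. As before, a wait counts as a head without a body.
- For each arc of $r'$ that does not start in an $obs$-atom, $r$ has an arc between the same positions with the same or smaller gain.

A pair $(P',Q')$ is a **flow variant** of $(P,Q)$ if $Q'$ follows $Q$, and each rule of $P'$ follows a rule of $P$ or a wait of $W$.

**Theorem 14.** *For a full annotation, the following are equivalent.*

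1. *All flow variants of $(P,Q)$ are safe for $W^+$.*
2. *In every skeleton for $P,Q,W$ over the trivial algebra, suspended or not, every cycle has positive gain.*

*Proof.* Assume 2, and take a skeleton of a flow variant. Its $obs$-nodes are leaves. No arc enters their vertices, so these lie on no cycle. Delete the $obs$-nodes, and replace each rule by the rule or wait that it follows, and the query by $Q$. This gives a skeleton for $P,Q,W$. Each cycle of the old skeleton yields a cycle of the new one with the same or smaller gain. So the variant satisfies the cycle condition, and is safe by Theorem 7.

Now assume that 2 fails. Then some skeleton has a simple cycle $v_0\to v_1\to\dots\to v_{n-1}\to v_0$ whose gains $g_k$ have sum at most $0$. Indices are taken modulo $n$. Choose integers $g'_k\ge g_k$ with sum $0$, and then natural numbers $d_k$ such that $d_k-d_{k+1}=g'_k$.

Take distinct variables $X_0,\dots,X_{n-1}$. For each node we build a rule with the same predicate symbols, or a query in the case of the root. If the node owns the arc $v_k\to v_{k+1}$, we put $f^{d_k}(X_k)$ in position $v_k$ and $f^{d_{k+1}}(X_k)$ in position $v_{k+1}$. The latter occurrence is the source of $X_k$. Each position receives at most one term, because the cycle is simple and arcs lead from demanding to supplying positions. We put $a$ in all other positions. Finally, we add $obs(X_0)$ to the body built for the owner of $v_0\to v_1$.

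The arc created in place of $v_k\to v_{k+1}$ has gain $g'_k\ge g_k$. So we have built a flow variant.

Substitute a single variable $Z$ for all the $X_k$. Of the two nodes sharing $v_k$, one owns the cycle's arc into $v_k$ and the other owns its arc out of $v_k$. Both now have $f^{d_k}(Z)$ in this position. Both nodes sharing any other vertex have $a$ there. So we obtain an instance tree whose only pending atom is $obs(Z)$. It is stuck, and 1 fails by Lemma 3. ∎

### 5.4 Conditions on the depths of variables

Theorem 13 has no decidable counterpart when patterns also record depths. Give all weights the value $1$. Define **depth variants** like placement variants, but let a pattern record, for each argument, the least depth at which each variable occurs in it.

**Theorem 15.** *Let $W=\{z(\mathsf{var})\}$, and let the alphabet contain a unary function symbol $s$. There is no decidable class of pairs $(P,Q)$ that contains only pairs safe for $W$, and contains every pair all of whose depth variants are safe for $W$.*

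*Proof.* It is undecidable whether a deterministic two-counter machine, started with both counters zero, halts (Minsky 1967). Given a machine, take a binary predicate $q_l$ for each instruction $l$. An instruction that increments the first counter and goes to $l'$ becomes

$$q_l(X,Y)\gets q_{l'}(s(X),Y).$$

An instruction that goes to $l'$ if the first counter is zero, and otherwise decrements it and goes to $l''$, becomes

$$q_l(X,Y)\gets z(X),\,q_{l'}(X,Y).\qquad\qquad q_l(s(X),Y)\gets q_{l''}(X,Y).$$

The second counter is treated symmetrically. A halting instruction $l$ becomes the fact $q_l(X,Y)$. There are no rules for $z$. The query is $z(X),z(Y),q_0(X,Y)$, where $0$ is the initial instruction.

Suppose that the machine halts. Represent a counter value $n$ by $s^n(Z)$. The run then gives an instance tree whose pending atoms are all $z(Z)$. It is stuck, so $(P,Q)$ is not safe.

Suppose that some depth variant is not safe, and take a stuck tree for it. Every $z$-atom in the tree is pending, so its argument has $\delta=0$. No $q_l$-atom is pending, so these atoms form a finite chain that ends in a halting fact. Associate with each of them the pair of $\delta$-values of its arguments.

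By (1), these values depend on the rules only through their depth patterns. Hence the first pair is $(0,0)$, and an increment rule adds $1$ to the relevant component. A zero rule is used only when that component is $0$. A decrement rule is used only when it is positive, and subtracts $1$. The other component is unchanged in each case. So the chain is a halting run of the machine.

A class as in the statement would thus contain $(P,Q)$ iff the machine does not halt. ∎

## 6 Conclusions

**The condition.** Test-and-generate programs and programs with feedback can be treated by one theorem. Its proof follows the shallowest variable of an argument through a stuck tree until a position repeats. The order in which atoms were selected plays no role in it.

**Proof methods.** A proof by hand needs a full annotation and a gain specification, and proceeds one rule at a time. A mechanical proof needs only the finite algebra, since the modes, sources, watched positions and weights can all be inferred. We give no procedure for choosing the algebra.

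**Final remarks.** For an individual program, we have shown the cycle condition to be sufficient. The converses in Section 5 concern families of variants. The property proved is the absence of floundered queries. It does not exclude an infinite derivation in which one call stays delayed while others keep running.

## References

Apt, K. R. 1997. *From Logic Programming to Prolog*. Prentice-Hall.

Apt, K. R. and Luitjes, I. 1995. Verification of logic programs with delay declarations. In *AMAST '95*. LNCS 936, 66–90.

Codish, M., Falaschi, M., and Marriott, K. 1994. Suspension analyses for concurrent logic programs. *ACM Trans. Program. Lang. Syst. 16*, 3, 649–686.

Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv. 33*, 3, 374–425.

Deransart, P. and Małuszyński, J. 1993. *A Grammatical View of Logic Programming*. MIT Press.

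Drabent, W. 2018. Logic + control: On program construction and verification. *TPLP 18*, 1, 1–29. arXiv:1110.4978.

Endrullis, J., Grabmayer, C., and Hendriks, D. 2008. Data-oblivious stream productivity. In *LPAR 2008*. arXiv:0806.2680.

Etalle, S. and Gabbrielli, M. 1999. Layered modes. *J. Log. Program. 39*, 225–244.

Gallagher, J. P. and Henriksen, K. S. 2004. Abstract domains based on regular types. In *ICLP 2004*. LNCS 3132, 27–42.

Genaim, S. and King, A. 2008. Inferring non-suspension conditions for logic programs with dynamic scheduling. *ACM Trans. Comput. Log. 9*, 3.

Howe, J. M. and King, A. 2012. A pearl on SAT and SMT solving in Prolog. *Theor. Comput. Sci. 435*, 43–55.

Kennedy, K. and Warren, S. K. 1976. Automatic generation of efficient evaluators for attribute grammars. In *POPL '76*, 32–49.

Knuth, D. E. 1968. Semantics of context-free languages. *Math. Systems Theory 2*, 127–145. Correction in vol. 5 (1971), 95–96.

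Marchiori, E. and Teusink, F. 1996. Proving deadlock freedom of logic programs with dynamic scheduling. Report CS-R9642, CWI.

McIlroy, M. D. 1999. Power series, power serious. *J. Funct. Program. 9*, 3, 325–337.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Naish, L. 2014. Transforming floundering into success. *TPLP 14*, 2, 215–238. arXiv:1207.6816.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Smaus, J.-G., Hill, P. M., and King, A. 1998. Termination of logic programs with block declarations running in several modes. In *PLILP '98*, 73–88.

Sohn, K. and Van Gelder, A. 1991. Termination detection in logic programs using argument sizes. In *PODS '91*, 216–226.

Wadge, W. W. 1981. An extensional treatment of dataflow deadlock. *Theor. Comput. Sci. 13*, 3–15.
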